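\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{theorem}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newtheorem{OP}[Lem]{Open problem}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}}\medskip}

\begin{document}

\title{The Bose-Einstein divergence and the relative entropy\\ of the canonical ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The Bose-Einstein divergence is the relative entropy between two ideal Bose gases whose particle number fluctuates. We show that it also controls the relative entropy when the particle number is fixed. For any two canonical Gibbs states of $N$ non-interacting bosons in finitely many modes, commuting or not, the relative entropy lies between $6/7$ and $3/2$ times the Bose-Einstein divergence of their one-particle density matrices. There is no additive error and no condition on the energy levels, so the bounds hold through Bose-Einstein condensation. The constant $3/2$ is optimal, and $6/7$ is within six percent of optimal. The proof gives a two-sided, non-asymptotic form of the Lebowitz-Percus-Verlet formula for this gas. For the variance of the condensate we find both optimal constants, $2/3$ and $\kappa\approx1.1065$; the second comes from the truncated normal distribution. Finally, we prove that the bosonic Sinkhorn algorithm converges at a universal geometric rate.
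\vspace{3mm}

\textbf{Keywords : } Bose-Einstein divergence, relative entropy, equivalence of ensembles, condensate fluctuations, Schur polynomials and Sinkhorn algorithm
\vspace{3mm}

\textbf{2020 Mathematics Subject Classification : } 94A17, 82B10 and 60E15

\section{Introduction}

For positive vectors $\mathbf p=(p_1,\dots,p_n)$ and $\mathbf r=(r_1,\dots,r_n)$, the Bose-Einstein divergence is
\begin{equation}
D^{BE}(\mathbf p||\mathbf r)\equiv\sum_{j=1}^n p_j\log\frac{p_j}{r_j}-\sum_{j=1}^n(1+p_j)\log\frac{1+p_j}{1+r_j}.
\end{equation}
It equals the relative entropy $D_1$ between two products of geometric distributions with means $\mathbf p$ and $\mathbf r$, that is, between two grand canonical ideal Bose gases. Furuichi and Mitroi \cite[Section 4]{FM} studied it under the constraint $\sum_jp_j=\sum_jr_j=1$ and obtained lower bounds for it.

A constraint on the total suggests a different ensemble. The canonical distribution of $N$ bosons with weights $z_j>0$ is the law of $X=(X_1,\dots,X_n)$ given by
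\begin{equation}\label{can}
\Pr(X=k)=\frac{z_1^{k_1}\cdots z_n^{k_n}}{h_N(z)},\qquad k_j\in\{0,1,\dots\},\quad \sum_jk_j=N,
\end{equation}
where $h_N$ is the complete homogeneous symmetric polynomial. Every positive vector $\mathbf r$ with sum $N$ is the mean of exactly one such distribution, which we denote by $\mu_{\mathbf r}$. For $N=1$ we have $\mu_{\mathbf r}=\mathbf r$, the setting of \cite{FM}. For general $N$ there is no closed formula for the weights in terms of $\mathbf r$.

The two ensembles are known to behave differently. Passing from one to the other costs an additive entropy term of order $\log N$ \cite{DSY}, which hides any relative entropy of order one. Moreover, the grand canonical variance of the condensate can exceed the canonical one by an unbounded factor \cite{Pol}. Nevertheless, we prove that
\begin{equation}\label{main}
\frac67\,D^{BE}(\mathbf p||\mathbf r)\le D_1(\mu_{\mathbf p}||\mu_{\mathbf r})\le\frac32\,D^{BE}(\mathbf p||\mathbf r)
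\end{equation}
for all $n$, $N$ and all positive $\mathbf p,\mathbf r$ with sum $N$. We also prove the same inequalities for non-commuting quantum states. Here the ensembles are matched by their mean occupation numbers, not by their energy levels.

The infinitesimal form of (\ref{main}) concerns fluctuations. Put $v_j\equiv r_j(1+r_j)$, the variance of a geometric variable with mean $r_j$, and
\begin{equation}
\V(c)\equiv\min_{a\in\mathbb R}\sum_{j=1}^nv_j(c_j-a)^2,\qquad c\in\mathbb R^n.
\end{equation}
The formula of Lebowitz, Percus and Verlet \cite{LPV} predicts $\Var(c\cdot X)\approx\V(c)$ for large systems. We show that the ratio of the two sides always lies in $[2/3,7/6]$.

For fermions, with $v_j=r_j(1-r_j)$, the bound $\Var(c\cdot X)\ge\V(c)$ was conjectured by Anari, Haqi and Ma \cite{AHM} and proved by Cesari and Colomboni \cite{CC}. That is the closest earlier result. In their case $v_j$ is the true variance of $X_j$. For bosons it is not, and their inequality is false. The bosonic literature contains correlation inequalities \cite{Sut}, exact formulas \cite{BYD,GGT}, and asymptotic results under assumptions on the spectrum \cite{CD,DL,KK,Pol}. We know of no earlier two-sided bound on the covariance matrix that holds for all spectra.

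Section 2 describes the covariances by a sign-regular kernel. Section 3 proves the fluctuation bounds, and Section 4 derives (\ref{main}) and its quantum form. Section 5 treats the algorithm of Kooi \cite{Kooi} for recovering $z$ from the occupation numbers.

\section{Occupation numbers in the canonical ensemble}

From now on $n\ge2$, $N\ge1$, $z_1\ge\dots\ge z_n>0$ and $r_j=\E X_j$. We write $h_k=h_k(z)$, with $h_k=0$ for $k<0$, and $(z,x)$ for the list $z$ with $x$ appended. A superscript $-$ refers to the same weights with $N-1$ particles. Put
\[
\beta_j\equiv r_j-r_j^-,\qquad \pi_j\equiv\Pr(X_j\ge1)=z_jh_{N-1}/h_N ,
\]
so that $\sum_j\beta_j=1$. We add a fictitious last index $\infty$ with $z_\infty=0$. It is never included in sums.

\begin{Def}
For $x,y\ge0$ let
\[
T(x,y)\equiv h_{N-1}(z,x,y)^2-h_N(z,x,y)\,h_{N-2}(z,x,y).
\]
For $i,j\in\{1,\dots,n,\infty\}$ let $W_{ij}\equiv\alpha_i\alpha_jT(z_i,z_j)$, where $\alpha_i=z_i/h_N$ for $i\le n$ and $\alpha_\infty=1/h_{N-1}$. For $j\le n$ let $t_j\equiv W_{jj}/v_j$.
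\end{Def}

By the Jacobi-Trudi identity \cite[I.3]{Mac}, $T(x,y)$ is the Schur polynomial $s_{(N-1,N-1)}(z,x,y)$. Hence every $W_{ij}$ is positive.

\begin{Lem}\label{basic}
For distinct $i,j\le n$ the following hold.
\begin{itemize}
\item[(i)] $\Cov(X_i,X_j)=-W_{ij}$, \ $\Var X_i=v_i-2W_{ii}=\sum_{l\ne i}W_{il}$, \ and $W_{i\infty}=\beta_i$.
\item[(ii)] $r_1\ge\dots\ge r_n$ and $t_1\ge\dots\ge t_n$.
\item[(iii)] $r_i=\pi_i(1+r_i^-)$ and $W_{ij}=r_i\beta_j+\pi_iW^-_{ij}$, where $W^-=0$ if $N=1$.
\end{itemize}
\end{Lem}

\textit{Proof}: (i) Let $g_k=h_k(z,x,y)$. Then $h_k(z,x)=g_k-yg_{k-1}$, $h_k(z,y)=g_k-xg_{k-1}$ and $h_k=g_k-(x+y)g_{k-1}+xyg_{k-2}$. Substitution gives
\begin{align}
T(x,y)&=h_{N-1}(z,x)h_{N-1}(z,y)-h_N\,h_{N-2}(z,x,y),\label{T1}\\
xy\,T(x,y)&=h_N(z,x)h_N(z,y)-h_N\,h_N(z,x,y).\label{T2}
\end{align}
Differentiating the generating function $\prod_l(1-z_l\tau)^{-1}$, we get
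\begin{gather*}
r_i=\frac{z_ih_{N-1}(z,z_i)}{h_N},\qquad \E X_iX_j=\frac{z_iz_jh_{N-2}(z,z_i,z_j)}{h_N},\\
\E X_i(X_i-1)=\frac{2z_i^2h_{N-2}(z,z_i,z_i)}{h_N}.
\end{gather*}
Now (\ref{T1}) gives the covariance and the first formula for the variance, and its case $y=0$ gives $W_{i\infty}=\beta_i$. The second formula for the variance holds because $\sum_lX_l$ is constant.

(ii) The first claim is clear from the formula for $r_i$. For the second, with $x=z_i$,
\[
1-t_i=\frac{\E X_i(X_i+1)}{2v_i}=\frac{h_N\,h_{N-1}(z,x,x)}{h_{N-1}(z,x)\,h_N(z,x)}.
\]
Apply $x\,\partial_x\log$ to the last expression, keeping $z$ fixed. The result is $2e-e'-e''$. Here $e,e',e''$ are the mean occupations of one appended mode in the system $(z,x,x)$ with $N-1$ particles, and in the system $(z,x)$ with $N-1$ and with $N$ particles. By (i), a mean occupation decreases when another weight increases, and it increases with the particle number. Thus $e\le e'\le e''$, and $1-t_i$ is a nonincreasing function of $x$.

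(iii) Given $X_i\ge1$, the vector $X$ with one particle removed from mode $i$ is canonical with $N-1$ particles. This proves the first formula. It also gives $\E X_iX_j=\pi_i\{(1+r_i^-)r_j^--W_{ij}^-\}$, which is the second.
\qed

\begin{Rem}
The moment formulas above are standard \cite{BYD}. The positivity of $W_{ij}$ for $i\ne j$, and that of $\beta_j$, are the inequalities of S\"ut\H{o} \cite{Sut}. Together with (i) they give $\Var(c\cdot X)\le2\V(c)$, but no lower bound.
\end{Rem}

The next lemma is the main structural fact.

\begin{Lem}\label{RR}
For indices $i\le j$ and $k\le l$ in $\{1,\dots,n,\infty\}$ we have
\begin{equation}\label{rr}
W_{ik}W_{jl}\le W_{il}W_{jk}.
\end{equation}
\end{Lem}

\textit{Proof}: Let $g_k=h_k(z,x,x',y,y')$. Consider the matrix $A=[h_N(z,\xi,\eta)]$ with rows $\xi=0,x,x'$ and columns $\eta=0,y,y'$. Multiplying a generating function by $1-x\tau$ deletes the variable $x$. Therefore
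\[
A=C(x,x')\,[g_{N-a-b}]_{a,b=0}^2\,C(y,y')^T,\qquad
C(x,x')=\begin{pmatrix}1&-x-x'&xx'\\1&-x'&0\\1&-x&0\end{pmatrix}.
\]
We have $\det C(x,x')=xx'(x'-x)$. By the Jacobi-Trudi identity, the middle determinant is $-\sigma$, where $\sigma=s_{(N-2,N-2,N-2)}(z,x,x',y,y')\ge0$ if $N\ge2$ and $\sigma=0$ if $N=1$. Sylvester's determinant identity with pivot $A_{11}=h_N$, together with (\ref{T2}), yields the polynomial identity
\[
T(x,y)T(x',y')-T(x,y')T(x',y)=-(x-x')(y-y')\,h_N\,\sigma .
\]
Take $(x,x',y,y')=(z_i,z_j,z_k,z_l)$.
\qed

\begin{Lem}\label{two}
For distinct $i,j\le n$,
\[
W_{ij}\le\frac{z_j}{z_i+z_j}\,\E X_i(X_j+1).
\]
In particular, $W_{ij}\le\frac13r_i(1+r_j)$ if $i<j$.
\end{Lem}

\textit{Proof}: Let $S=X_i+X_j$. The conditional means of $X_i$ and $X_j$ both increase with $S$, so their covariance is nonnegative. Hence $W_{ij}\le\E\Var(X_i|S)$, and it suffices to treat two modes with $S$ particles. By scaling and continuity we may take the weights to be $e^{\theta}$ and $e^{-\theta}$ with $\theta\neq0$.

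Put $C=\cosh2\theta$ and $c_k=\cos\frac{2\pi k}{S+1}$. The square of the partition function is $\prod_{k=1}^S2(C-c_k)$. Thus $M\equiv\E(X_i-X_j)=\sum_k\sinh2\theta/(C-c_k)$, and
\[
4\Var X_i=\frac{dM}{d\theta}=\sum_k\frac{2(1-c_kC)}{(C-c_k)^2}\le\sum_k\frac2{C-c_k}=\frac{2M}{\sinh2\theta}.
\]
Moving one particle from mode $i$ to mode $j$ shows that $\E X_j(X_i+1)=e^{-2\theta}\E X_i(X_j+1)$. So $M=(1-e^{-2\theta})\E X_i(X_j+1)$, and the first claim follows. For the second, use $\E X_i(X_j+1)=r_i(1+r_j)-W_{ij}$.
\qed

\section{Inequalities for the fluctuations}

\subsection{The lower bound}

We compare every mode with the most occupied one. In this subsection $t=t_1$ and $w_l=W_{1l}$. For a given $j\ge2$ we write
\[
y=\frac{w_j}{v_j},\qquad u=\frac{w_j}{v_1},\qquad \vartheta=\frac{\beta_jv_1}{\beta_1v_j}.
\]
Note that $u\le y$, and that $u\le\sum_{l\ge2}w_l/v_1=1-2t$.

\begin{Lem}\label{top}
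For every $j\ge2$ the following hold.
\begin{itemize}
\item[(i)] $\beta_1\ge y\ge\dfrac t{1-t+u}\ge2t-\dfrac13$.
\item[(ii)] $\vartheta\ge\dfrac{1-y}{1-u}$.
\item[(iii)] Either $\vartheta\ge1$ or $y\ge\frac23\beta_1$.
\end{itemize}
\end{Lem}

\textit{Proof}: (i) By (\ref{rr}), $w_j\beta_l\le\beta_1W_{jl}$. Summing over $l$ gives $y\le\beta_1$. Again by (\ref{rr}), $W_{11}W_{jl}\le w_jw_l$. Summing over $l$, with $l=j$ counted twice, gives $t\le y(1-t+u)$. Finally, $1-t+u\le2-3t$, and
\[
\frac t{2-3t}-2t+\frac13=\frac{2(3t-1)^2}{3(2-3t)}\ge0.
\]

(ii) By Lemma \ref{basic} (iii) and the symmetry of $W^-$, we have $(w_j-r_1\beta_j)/\pi_1=(w_j-r_j\beta_1)/\pi_j$, where $1/\pi_i=(1+r_i-\beta_i)/r_i$. That is,
\[
w_j\left(\frac{1-\beta_j}{r_j}-\frac{1-\beta_1}{r_1}\right)=\beta_1(1+r_j)-\beta_j(1+r_1).
\]
Put $\rho=r_j/r_1\le1$, divide by $1+r_j$ and use $y\beta_j=\beta_1\vartheta u$. We obtain
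\begin{equation}\label{id}
\beta_1\vartheta(\rho-u)=\beta_1(1-\rho y)-(1-\rho)y .
\end{equation}
Since $y\le\beta_1<1$, the right side is at least $\beta_1\rho(1-y)>0$. Hence $\rho>u$ and $\vartheta\ge(1-y)/(1-u/\rho)$, which implies (ii).

(iii) Suppose $\vartheta<1$. From (\ref{id}) and $u\ge\rho^2y$,
\[
(1-\rho)y>\beta_1(1-\rho y-\rho+u)\ge\beta_1(1-\rho)(1-\rho y).
\]
Thus $\rho<1$ and $y>\beta_1(1-\rho y)$. By Lemma \ref{two}, $\rho y=w_j/\{r_1(1+r_j)\}\le1/3$.
\qed

\begin{Prop}\label{lower}
For every $c\in\mathbb R^n$ we have $\Var(c\cdot X)\ge\frac23\V(c)$.
\end{Prop}

\textit{Proof}: Put $g_i=\beta_i/(\beta_1w_i)$. By (\ref{rr}), $g_1\ge\dots\ge g_n$, and
\[
K_{il}\equiv w_iw_l\max\{g_i,g_l\}\le W_{il},\qquad K_{1l}=w_l .
\]
Lemma \ref{basic} (i) then gives
\[
\Var(c\cdot X)=\sum_{i<l}W_{il}(c_i-c_l)^2\ge\sum_{i<l}K_{il}(c_i-c_l)^2 .
\]
For $j\ge2$ we have the two bounds
\begin{equation}\label{Kb}
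\frac{K_{jl}}{v_j}\ge\frac y{\beta_1}\,\beta_l,\qquad \frac{K_{jl}}{v_j}\ge\vartheta\,\frac{w_l}{v_1}.
\end{equation}
Hence the row sum $k_j=\sum_lK_{jl}$ satisfies $k_j/v_j\ge y/\beta_1$ and $k_j/v_j\ge y+\vartheta(1-2t)$. By Lemma \ref{top} (i) and (iii),
\begin{equation}\label{rows}
k_j\ge\tfrac23v_j\qquad(j\ge2).
\end{equation}

Suppose that the proposition fails. Minimize $\sum_{i<l}K_{il}(c_i-c_l)^2/\sum_iv_ic_i^2$ subject to $\sum_iv_ic_i=0$. This gives $\lambda<2/3$ and $c\ne0$ with
\begin{equation}\label{eig}
(k_i-\lambda v_i)c_i=w_iF_i,\qquad F_i\equiv\sum_lw_lc_l\max\{g_i,g_l\}.
\end{equation}
We may assume $F_n\ge0$. We have
\[
F_{i-1}-F_i=(g_{i-1}-g_i)\sum_{l\ge i}w_lc_l .
\]
Using (\ref{rows}), downward induction shows that $c_n,\dots,c_2\ge0$ and $F_1\ge0$. Since $\sum_iv_ic_i=0$, we have $c_1<0$. Now (\ref{eig}) for $i=1$ gives $1-t=k_1/v_1\le\lambda$, so $t>1/3$.

Choose $j$ with $c_j$ maximal. By (\ref{eig}), (\ref{Kb}) and Lemma \ref{top} (ii),
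\begin{align*}
\lambda(c_j-c_1)&=\sum_l\frac{K_{jl}}{v_j}(c_j-c_l)+\sum_l\frac{w_l}{v_1}(c_l-c_1)\\
&\ge\left\{y+u+\frac{1-y}{1-u}(1-2t-u)\right\}(c_j-c_1).
\end{align*}
Thus $\lambda\ge1+u-2t(1-y)/(1-u)$. By Lemma \ref{top} (i), $1-y\le(1-2t+u)/(1-t+u)$. With $\delta=t-1/3>0$ we have the identity
\begin{multline*}
(\tfrac13+u)(1-u)(1-t+u)-2t(1-2t+u)\\
=(1-2t-u)\,u\,(\tfrac13+u)+3\delta(u-\tfrac13)^2+4\delta^2 .
\end{multline*}
Its right side is nonnegative. Hence $\lambda\ge2/3$, a contradiction.
\qed

\subsection{The upper bound}

Here we argue by induction, conditioning on whether one mode is empty. For $\lambda>0$ put $Q(c)\equiv\lambda\sum_jv_jc_j^2-\Var(c\cdot X)$.

\begin{Lem}\label{rec}
Fix $i$, and let $Q'$ be the same form for $N$ particles with mode $i$ deleted. With $b=\sum_j\beta_jc_j$,
\[
Q(c)=(1-\pi_i)Q'(c)+\pi_iQ^-(c)+\frac{\pi_i}{1-\pi_i}\Big\{\lambda c_i^2-\lambda\sum_j\beta_j^2c_j^2-(c_i-b)^2\Big\}.
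\]
\end{Lem}

\textit{Proof}: Write $\pi=\pi_i$ and $\omega=\pi/(1-\pi)$, and let primes refer to the deleted system. The conditional means of $X_j$ given $X_i=0$ and given $X_i\ge1$ differ by $(\beta_j-\delta_{ij})/(1-\pi)$. Hence
\[
\Var(c\cdot X)=(1-\pi)\Var'(c\cdot X)+\pi\Var^-(c\cdot X)+\omega(b-c_i)^2,
\]
and $(1-\pi)v_j'+\pi v_j^-=v_j+\omega\beta_j^2$ for $j\ne i$. By Lemma \ref{basic} (iii), $r_i=\omega(1-\beta_i)$ and $\pi v_i^-=r_i(r_i-\beta_i)=v_i-\omega(1-\beta_i^2)$. Combining these formulas proves the lemma.
\qed

\begin{Prop}\label{upper}
For every $c\in\mathbb R^n$ we have $\Var(c\cdot X)\le\frac76\V(c)$.
\end{Prop}

\textit{Proof}: Adding a constant to $c$ does not change the variance, so it suffices to prove $\Var(c\cdot X)\le\frac76\sum_jv_jc_j^2$. This is trivial for one mode or for no particles. Take a counterexample with $n+N$ minimal, and let $\lambda=1+\varepsilon>7/6$ be the largest value of $\Var(c\cdot X)/\sum_jv_jc_j^2$.

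\smallskip
\textit{Step 1: a maximizer with one change of sign.} Let $W$ denote the $n\times n$ matrix $[W_{ij}]$, and let $L$ be diagonal with entries $L_j=W_{jj}+\varepsilon v_j$. The matrix of $Q$ is $W+L$, which is positive semidefinite and singular. So the least eigenvalue of $A=L^{-1/2}WL^{-1/2}$ is $-1$. The largest eigenvalue $\nu$ of $A$ is simple and has a positive eigenvector $\xi$.

We use the classical argument of Gantmacher and Krein \cite{GK}. By (\ref{rr}), the second compound matrix of $A$ has nonpositive entries. By the Perron-Frobenius theorem, its least eigenvalue $-\nu$ has a nonnegative eigenvector. Since $\nu$ is simple, this eigenvector is $\eta\wedge\xi$ with $A\eta=-\eta$. Thus $\eta_j/\xi_j$ is nonincreasing, and $\eta\perp\xi$. After rescaling, $c=L^{-1/2}\eta$ satisfies
\[
Wc=-Lc,\qquad \max_jc_j=1,\qquad c_1,\dots,c_s>0\ge c_{s+1},\dots,c_n,\qquad c_n<0
\]
for some $1\le s<n$.

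By minimality, $Q'(c)\ge0$ and $Q^-(c)\ge0$. Lemma \ref{rec}, at an index with $c_i=1$, gives
\begin{equation}\label{key}
\lambda-(1-b)^2\le\lambda\sum_j\beta_j^2c_j^2 .
\end{equation}

\smallskip
\textit{Step 2: bounds on the coordinates.} Let $d$ be any vector with $d_l\ge0$ for $l\le s$ and $d_l\le0$ for $l>s$. By (\ref{rr}),
\begin{equation}\label{mono}
\frac{(Wd)_i}{W_{is}}\ \text{ is nondecreasing in }i\in\{1,\dots,n,\infty\},
\end{equation}
where $(Wd)_\infty=\sum_l\beta_ld_l$. First take $d=c$. For $j>s$ we get $L_j|c_j|\le bW_{js}/\beta_s$. In particular $b>0$. Since $W_{js}/\beta_s\le W_{jj}/\beta_j$, we obtain
\begin{equation}\label{neg}
\beta_j|c_j|\le b\qquad(j>s).
\end{equation}
For $k\le s$ we get $L_kc_k\le L_1c_1W_{ks}/W_{1s}\le L_1c_1W_{kk}/W_{1k}$. Moreover, $\beta_k/\beta_1\le W_{1k}/W_{11}$ and $t_k\le t_1$. Therefore
\begin{equation}\label{pos}
\beta_kc_k\le\beta_1c_1\,\frac{1+\varepsilon/t_1}{1+\varepsilon/t_k}\le\beta_1c_1\qquad(k\le s).
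\end{equation}
Put $a=\sum_{k\le s}\beta_kc_k$, so that $0<b<a<1$.

Suppose $b\ge\beta_1c_1$. Then (\ref{neg}) and (\ref{pos}) give $\sum_j\beta_j^2c_j^2\le b(2a-b)\le1-(1-b)^2$. With (\ref{key}) this yields $\varepsilon(1-b)^2\le0$, which is false. Hence $b<\beta_1c_1$.

We may therefore apply (\ref{mono}) to the vector $d$ obtained from $c$ by subtracting $b/\beta_1$ from the first coordinate. It has $(Wd)_\infty=0$, so $L_j|c_j|\le bW_{j1}/\beta_1$ for $j>s$. Now $W_{j1}/\beta_1\le v_j$ by Lemma \ref{top} (i), and $\beta_jW_{j1}/\beta_1\le W_{jj}$ by (\ref{rr}). Thus
\begin{equation}\label{neg2}
(\beta_j+\varepsilon)|c_j|\le b\qquad(j>s).
\end{equation}

\smallskip
\textit{Step 3: the contradiction.} Put $B=1-a\ge\sum_{j>s}\beta_j$, and define $\sigma>0$ by $\sigma B=\sum_{j>s}\beta_j|c_j|$. Then $b=1-(1+\sigma)B$. Multiply (\ref{neg2}) by $\beta_j|c_j|$, sum, and use the Cauchy-Schwarz inequality:
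\[
0\le\sum_{j>s}\beta_j^2c_j^2\le\sigma B(b-\varepsilon\sigma).
\]
In particular $B\le B_*\equiv(1-\varepsilon\sigma)/(1+\sigma)$. Since $\sum_{k\le s}\beta_k^2c_k^2\le(1-B)^2$, inequality (\ref{key}) divided by $B$ gives
\[
f(B)\equiv\lambda\big[2-B-\sigma\{1-(1+\sigma)B-\varepsilon\sigma\}\big]-(1+\sigma)^2B\le0 .
\]
The function $f$ is affine in $B$. We have $f(0)=\lambda(2-\sigma+\varepsilon\sigma^2)>0$, because $\varepsilon>1/8$. The value $f(B_*)=\lambda(2-B_*)-(1+\sigma)^2B_*$ increases with $\varepsilon$, and at $\varepsilon=1/6$ it equals
\[
\frac{6\sigma(\sigma-2)^2+\sigma+6}{36(1+\sigma)}>0 .
\]
So $f>0$ on $[0,B_*]$, a contradiction.
\qed

The two propositions extend to observables that do not commute with the Hamiltonian. For a Hermitian $n\times n$ matrix $A$, let $\widehat A=\sum_{i,j}A_{ij}a_i^*a_j$ be its second quantization on the $N$-boson space $\mathrm{Sym}^N\mathbb C^n$. The one-particle density matrix $R$ of a state $\Gamma$ is defined by $\Tr(RA)=\Tr(\Gamma\widehat A)$ for all $A$.

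\begin{The}\label{fluct}
Let $H$ be a Hermitian matrix, and let $R$ be the one-particle density matrix of the $N$-boson state $G=e^{-\widehat H}/\Tr\, e^{-\widehat H}$. Then, for every Hermitian $A$,
\[
\frac23\,\V(A)\le\Tr(G\widehat A^{\,2})-\big(\Tr\,G\widehat A\big)^2\le\frac76\,\V(A),
\]
where $\V(A)\equiv\min_{a\in\mathbb R}\Tr\big[(A-a)R(A-a)(1+R)\big]$.
\end{The}

\textit{Proof}: In an eigenbasis of $H$, the state $G$ is the distribution (\ref{can}). Let $c$ be the diagonal of $A$. The variance of $\widehat A$ equals
\[
\Var(c\cdot X)+\sum_{i<j}|A_{ij}|^2e_{ij},\qquad e_{ij}=\E X_i(X_j+1)+\E X_j(X_i+1),
\]
whereas $\V(A)=\V(c)+\sum_{i<j}|A_{ij}|^2(e_{ij}+2W_{ij})$. By Lemma \ref{two}, $e_{ij}\ge4W_{ij}$. So the off-diagonal terms are in a ratio between $2/3$ and $1$. Propositions \ref{lower} and \ref{upper} cover the diagonal terms.
\qed

\subsection{The condensate}

For the number $X_1$ of condensed particles we can find both optimal constants. Let $m(a)$ be the mean of a normal variable $N(a,1)$ conditioned to be positive. Its variance is $m'(a)=1-m(m-a)$. Define
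\[
\kappa\equiv\sup_{a\in\mathbb R}\,m'(a)\left(1+\frac1{m(a)^2}\right).
\]
Numerically, $\kappa\approx1.1065$, attained near $a=2.45$. Since $m$ increases from $0$ to $\infty$, the relation $\phi(m(a)^2)=m'(a)$ defines a function $\phi$ on $(0,\infty)$.

\begin{Lem}\label{phi}
Put $\chi(M)=\phi(M)/M$. The function $\phi$ is increasing and concave, $0<\phi'\le\chi<1$, and
\begin{equation}\label{ode}
2\phi\phi'=(1-\phi)(1-\chi).
\end{equation}
\end{Lem}

\textit{Proof}: Differentiation gives $m''=m(1-m')(1-m'/m^2)$, which is (\ref{ode}). Sampford's inequalities $0<m'<1$ and $m''>0$ \cite{Sam} give $0<\phi<1$, $\chi<1$ and $\phi'>0$. In particular $\phi(0+)=0$. Take the logarithmic derivative of (\ref{ode}) and use $\chi'=\chi(\phi'-\chi)/\phi$:
\[
J\equiv\frac{2\phi\phi''}{\phi'}=-\frac{2\phi'}{1-\phi}+\frac{2\chi(\chi-\phi')}{1-\chi}=\frac{\chi(1+\chi)}{1-\chi}-\frac1\phi .
\]
At a zero of $J$, the two expressions yield
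\[
J'=\frac{\phi'}{\phi(1-\chi)}\left\{\chi(1+\chi)-\frac{1+2\chi-\chi^2}{1-\phi}\right\}<0 .
\]
So if $J(M_0)>0$, then $J>0$ on $(0,M_0]$. In that case $\phi$ is convex there and $\phi'\ge\chi$. The first expression then gives $J<0$, a contradiction. Hence $\phi$ is concave, and $\phi'\le\chi$.
\qed

\begin{Lem}\label{curve}
With $U\equiv\Var X_1/v_1$ we have $\beta_1+U\le\kappa$.
\end{Lem}

\textit{Proof}: We drop the index $1$ and put $\zeta=\Var X_1$ and $M=\beta/U$. We prove $\beta\le\phi(M)$, equivalently $U\le\chi(M)$, by induction on $N$. This gives the lemma. Summing Lemma \ref{basic} (iii) over $j\ge2$, we have
\begin{equation}\label{varrec}
\zeta=\pi\zeta^-+r(1-\beta).
\end{equation}

We first show that $\beta/\zeta\le\beta^-/\zeta^-$ for $N\ge2$. Put $\gamma=W_{\infty\infty}=1-\pi^-/\pi$. By (\ref{rr}), $\gamma W_{1j}\le\beta\beta_j$, so $\gamma\zeta\le\beta(1-\beta)$. Subtracting the relations $r=\pi(1+r^-)$ for $N$ and $N-1$ gives
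\[
\beta-\pi\beta^-=\gamma\pi(1+r^--\beta^-)\le\gamma r .
\]
Thus $(\beta-\pi\beta^-)\zeta\le r\beta(1-\beta)$. By (\ref{varrec}) this is the required inequality. In other words, $M/M^-\le v/v^-$.

Let $\phi,\phi',\chi$ denote values at $M$. By induction and concavity,
\[
U^-\le\chi(M^-)\le\phi'+(\chi-\phi')\,v/v^- .
\]
Since $r^-=r-\beta$ and $v\le(r+\beta)(1+r^-)$, we get
\[
\pi\zeta^-/r=r^-U^-\le r\chi+\beta(\chi-2\phi').
\]
For $N=1$ the same bound on $\pi\zeta^-/r$ holds, because then $\zeta^-=0$ and $r=\beta$. Now (\ref{varrec}) and (\ref{ode}) give
\[
(1+r)U\le r\chi+1-\beta(1-\chi+2\phi')=r\chi+1-\frac\beta\phi(1-\chi).
\]
If $\beta>\phi$, this implies $U<\chi$. That is impossible, since $U/\chi=\beta/\phi$.
\qed

\begin{The}\label{cond}
For all $n\ge2$, $N\ge1$ and all weights,
\begin{equation}\label{condineq}
\frac23\le\Var X_1\left(\frac1{v_1}+\frac1{v_2+\dots+v_n}\right)\le\kappa .
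\end{equation}
Both constants are optimal.
\end{The}

\textit{Proof}: The lower bound is Proposition \ref{lower} for $c=(1,0,\dots,0)$. By Lemma \ref{top} (i), $\Var X_1=\sum_{j\ge2}W_{1j}\le\beta_1\sum_{j\ge2}v_j$. So the upper bound follows from Lemma \ref{curve}.

For $n=2$ and $z_1=z_2$, the variable $X_1$ is uniform on $\{0,\dots,N\}$. Then $\Var X_1=N(N+2)/12$ and $v_1=v_2=N(N+2)/4$, and the lower bound is attained.

Next take $z_1=1$ and $z_2=\dots=z_n=\Lambda/(n-1)$. As $n\to\infty$, the variable $N-X_1$ converges in law to a Poisson variable of mean $\Lambda$ conditioned to be at most $N$. The sum $\sum_{j\ge2}v_j$ converges to the mean of this limit. Now let $N=\lfloor\Lambda+a\sqrt\Lambda\rfloor$ and $\Lambda\to\infty$. By the central limit theorem and uniform integrability, the quantities $v_1$, $\Var X_1$ and $\sum_{j\ge2}v_j$, divided by $\Lambda$, tend to $m(a)^2$, $m'(a)$ and $1$. Thus the middle term of (\ref{condineq}) comes arbitrarily close to $\kappa$.
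\qed

\begin{Rem}
Theorem \ref{cond} interpolates, at every temperature, between two known approximations: $\Var X_1\approx v_1$ in the normal phase and $\Var X_1\approx\sum_{j\ge2}v_j$ in the condensed phase \cite{Pol}. The upper constant is approached in the critical window between them. There the truncated normal law is a known model for the condensate \cite{KK}. Since all constants are uniform, (\ref{condineq}) also holds for infinitely many modes with $\sum_jz_j<\infty$, by letting $n\to\infty$. Comparison with Proposition \ref{upper} shows that $\kappa\le7/6$.
\end{Rem}

\section{Bose-Einstein divergence and canonical relative entropy}

\begin{The}\label{classical}
For all positive vectors $\mathbf p,\mathbf r$ with sum $N$,
\[
\frac67\,D^{BE}(\mathbf p||\mathbf r)\le D_1(\mu_{\mathbf p}||\mu_{\mathbf r})\le\frac32\,D^{BE}(\mathbf p||\mathbf r).
\]
The constant $3/2$ is optimal. The constant $6/7$ cannot be replaced by a number larger than $1/\kappa\approx0.904$.
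\end{The}

\textit{Proof}: On the open simplex of positive vectors with sum $N$, let $\Psi(\mathbf p)$ be minus the Shannon entropy of $\mu_{\mathbf p}$. It is the Legendre transform of $\theta\mapsto\log h_N(e^{\theta_1},\dots,e^{\theta_n})$, and its Bregman divergence is $D_1(\mu_{\mathbf p}||\mu_{\mathbf r})$. Likewise, $D^{BE}$ is the Bregman divergence of
\[
\Psi^{BE}(\mathbf p)=\sum_j\{p_j\log p_j-(1+p_j)\log(1+p_j)\}.
\]
At any point $\mathbf r$, the second derivatives in a direction $d$ with $\sum_jd_j=0$ are
\[
\partial_d^2\Psi=\sup_c\{2c\cdot d-\Var(c\cdot X)\},\qquad
\partial_d^2\Psi^{BE}=\sum_j\frac{d_j^2}{v_j}=\sup_c\{2c\cdot d-\V(c)\}.
\]
Propositions \ref{lower} and \ref{upper} give $\frac67\partial_d^2\Psi^{BE}\le\partial_d^2\Psi\le\frac32\partial_d^2\Psi^{BE}$. Taylor's formula along the segment from $\mathbf r$ to $\mathbf p$ proves the inequalities.

Conversely, letting $\mathbf p\to\mathbf r$ turns any such inequalities into bounds on $\Var(c\cdot X)/\V(c)$ with the reciprocal constants. The remaining claims thus follow from Theorem \ref{cond}.
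\qed

\begin{Rem}
For $N=1$, Theorem \ref{classical} and Pinsker's inequality give
\[
D^{BE}(\mathbf p||\mathbf r)\ge\frac23D_1(\mathbf p||\mathbf r)\ge\frac23\sum_j(p_j-r_j)^2 .
\]
The corresponding bound in \cite[Section 4]{FM} has the constant $1/4$.
\end{Rem}

We now pass to quantum states, for which $D_1(\Gamma||G)=\Tr\,\Gamma(\log\Gamma-\log G)$. Let $R$ be a positive definite matrix with trace $N$ and eigenvalues $\mathbf r$. Let $\Theta_R$ have the same eigenvectors as $R$ and the eigenvalues $\log z_j$, where $z$ is a weight vector of $\mu_{\mathbf r}$. Then $G_R\equiv e^{\widehat\Theta_R}/\Tr\,e^{\widehat\Theta_R}$ has one-particle density matrix $R$. Every canonical Gibbs state of the ideal Bose gas on $\mathbb C^n$ has this form. The matrix Bose-Einstein divergence \cite{LS} is
\[
D^{BE}(P||R)\equiv\Tr\big[P(\log P-\log R)-(1+P)\{\log(1+P)-\log(1+R)\}\big].
\]

\begin{The}\label{quantum}
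For all positive definite $n\times n$ matrices $P,R$ with trace $N$,
\[
\frac67\,D^{BE}(P||R)\le D_1(G_P||G_R)\le\frac32\,D^{BE}(P||R).
\]
\end{The}

\textit{Proof}: Let $\mathbf p$ be the vector of eigenvalues of $P$, and work in an eigenbasis of $R$. We have
\[
D_1(G_P||G_R)=\Psi(\mathbf p)-\Tr(P\Theta_R)+\log\Tr\,e^{\widehat\Theta_R}.
\]
This is a symmetric function of $\mathbf p$ plus an affine function of the diagonal of $P$. The same is true of $D^{BE}(P||R)$. By the theorems of Schur and Birkhoff, the diagonal of $P$ is a convex combination $\sum_\sigma w_\sigma\,\sigma\mathbf p$ of permutations of $\mathbf p$. Hence, with the same coefficients,
\[
D_1(G_P||G_R)=\sum_\sigma w_\sigma D_1(\mu_{\sigma\mathbf p}||\mu_{\mathbf r}),\qquad
D^{BE}(P||R)=\sum_\sigma w_\sigma D^{BE}(\sigma\mathbf p||\mathbf r).
\]
Apply Theorem \ref{classical} to each term.
\qed

\begin{Cor}\label{any}
Let $\Gamma$ be any state on $\mathrm{Sym}^N\mathbb C^n$, with one-particle density matrix $P$. Then, for every positive definite $R$ with trace $N$,
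\[
D_1(\Gamma||G_R)\ge\frac67\,D^{BE}(P||R).
\]
\end{Cor}

\textit{Proof}: If $P$ is positive definite, then $D_1(\Gamma||G_R)=D_1(\Gamma||G_P)+D_1(G_P||G_R)$, and Theorem \ref{quantum} applies. Otherwise replace $\Gamma$ by $(1-\epsilon)\Gamma+\epsilon G_R$ and let $\epsilon\to0$.
\qed

\begin{Rem}
The state $\Gamma$ may, for example, be the Gibbs state of an interacting gas. By Corollary \ref{any}, every lower bound for $D^{BE}$, such as those in \cite{DSY,FM}, can be applied directly in the canonical ensemble. The loss is the factor $6/7$, with no additive term.
\end{Rem}

\section{The bosonic Sinkhorn algorithm}

Given occupation numbers $\mathbf p$, one often needs the weights of $\mu_{\mathbf p}$. Kooi \cite{Kooi} proposed an iteration for this problem and observed numerically that it converges rapidly. In the variables $\theta_j=\log z_j$ it is $\theta\mapsto F(\theta)$, where
\[
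F_j(\theta)\equiv\theta_j+\log\frac{p_j}{1+p_j}-\log\frac{r_j(\theta)}{1+r_j(\theta)} .
\]
The weights matter only up to a common factor, so we measure errors by $\mathrm{osc}(\theta)\equiv\max_j\theta_j-\min_j\theta_j$.

\begin{The}
Let $\mathbf p$ be positive with sum $N$, and let $\theta^*$ satisfy $\mathbf r(\theta^*)=\mathbf p$. Then, for every $\theta\in\mathbb R^n$ and $k\ge1$,
\[
\mathrm{osc}\big(F^k(\theta)-\theta^*\big)\le q^k\,\mathrm{osc}(\theta-\theta^*),\qquad q=\frac13+\frac{\kappa^2}4<0.68 .
\]
\end{The}

\textit{Proof}: By Lemma \ref{basic} (i), the Jacobian of $F$ is the stochastic matrix $J_{jl}=(W_{jl}+\delta_{jl}W_{jj})/v_j$. At a given point, order the modes as before. Lemma \ref{top} (i) shows that $J_{j1}\ge2t_1-\frac13=\frac23-U$ for $j\ge2$. For $l\ge2$, (\ref{Kb}) and Lemma \ref{top} (i), (ii) show that $J_{jl}\ge(1-\beta_1)W_{1l}/v_1$. Both bounds are clear for $j=1$. So all rows of $J$ dominate a common nonnegative vector of total mass at least
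\[
\frac23-U+(1-\beta_1)U=\frac23-\beta_1U\ge\frac23-\frac{\kappa^2}4,
\]
by Lemma \ref{curve}. Hence $\mathrm{osc}(Jd)\le q\,\mathrm{osc}(d)$ for all $d$. Integrate along the segment from the fixed point $\theta^*$ to $\theta$, and iterate. The bound $q<0.68$ follows from $\kappa\le7/6$.
\qed

\section{Concluding remarks}

The argument of Section 4 can also be applied to the fermionic theorem of \cite{CC}. Together with negative correlation, it restates that theorem in terms of the Fermi-Dirac divergence $D^{FD}$ of \cite{FM}: the canonical relative entropy lies between $\frac12D^{FD}$ and $D^{FD}$. For fermions, therefore, fixing the particle number at given occupation numbers never increases the relative entropy. For bosons it can move the relative entropy in either direction, but only within the narrow range (\ref{main}).

We have not determined one constant. The optimal upper constant in Theorem \ref{fluct} lies between $\kappa$ and $7/6$, and Theorem \ref{cond} identifies it only for the condensate number.

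\begin{OP}
Does $\Var(c\cdot X)\le\kappa\,\V(c)$ hold for every $c$? A positive answer would replace $6/7$ by the optimal constant $1/\kappa$ throughout Section 4.
\end{OP}

\end{document}
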